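# A Short Convergence Proof for Reverse Diffusion Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for reverse diffusion Monte Carlo (rdMC) of Huang, Dong, Hao, Ma and Zhang. The log-ratio of the exact reverse kernel and the Gaussian step of the algorithm has an explicit gradient, which is a difference of two scores. The Gaussian log-Sobolev inequality then turns the discretization error into a telescoping sum. The inner loop needs only the inequalities of Chebyshev and Pinsker. The proof uses no stochastic calculus, no derivative in time and no optimal transport. It keeps the original sample sizes and tolerances, allows a larger step size, and weakens the log-Sobolev hypothesis on the posteriors to a variance bound.

## 1 Introduction

Diffusion models generate samples by undoing an Ornstein–Uhlenbeck (OU) process. Huang et al. (2024) showed that this is also possible when the target $p_*\propto e^{-f_*}$ is known through its density and no data are available. Their algorithm, rdMC, writes the score as a posterior mean and estimates that mean in an inner sampling loop. Their main theorem (Theorem 1 of that paper) gives a step size, sample sizes and inner-loop tolerances for which the total variation (TV) error is $\tilde O(\epsilon)$.

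The algorithm is a finite chain of Gaussian steps, but its analysis is long. The outer loop is handled by time reversal, Girsanov's theorem and a perturbation lemma for scores. The inner loop is handled by log-Sobolev concentration, optimal couplings and Talagrand's inequality. This suggests a question:

<p align="center"><i>Can the convergence of rdMC be read directly from Bayes' formula for one step?</i></p>

It can. The exact reverse kernel is the earlier marginal multiplied by a Gaussian factor, and that factor has exactly the variance of the noise in the rdMC update. The quadratic terms cancel in the ratio of the two kernels, and one elementary gradient computation remains.

**Contributions.** We prove the theorem from two estimates. The first controls the outer loop by applying the Gaussian log-Sobolev inequality to each reverse kernel. The second controls the inner loop by applying Chebyshev's inequality to exact samples and passing to the actual samples with Pinsker's inequality, so that no bias term arises. We also treat the case where the step size does not divide the time horizon, and we correct an exponent in the original initialization hypothesis. The complete proof is in Appendices C–E and invokes no lemma of Huang et al.

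## 2 Preliminaries

We first describe the closest work and the ideas we take from it, and then fix notation.

**Path-space analyses.** The outer-loop argument of Huang et al. (2024) follows Chen et al. (2023) and uses the score perturbation lemma of Lee et al. (2022). Benton et al. (2024) and Conforti et al. (2025) avoid that lemma by applying Itô calculus to the score along the reverse process. Conforti et al. bound the discretization error by the step size times a Fisher information, and our bound has the same form.

**Discrete-time analyses.** Splitting the Kullback–Leibler (KL) divergence over reverse kernels goes back to Sohl-Dickstein et al. (2015). The shortest discretization arguments we know are those of Reeves & Pfister (2025) and of the preprint arXiv:2612.27425. Both express the one-step divergence through entropies. They then apply the I-MMSE or de Bruijn identity and compare an integral with a Riemann sum. They treat different updates from that of rdMC, and the first ends at a smoothed target. We keep their chain rule and telescoping, and replace the entropy calculation by a pointwise inequality. Bounding the divergence of two one-step kernels by their relative Fisher information also occurs in Chen et al. (2026, Appendix F.5), where it controls a clipping error.

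**Monte Carlo score estimation.** He et al. (2024) give a bias–variance bound for inner samples that are accurate in Wasserstein distance. To apply it under the KL tolerance of rdMC, one needs a transport inequality, which the Otto–Villani theorem supplies. We instead exchange approximate samples for exact ones in TV. This exchange is one step of the concentration lemma of Huang et al.; our observation is that, when the estimate is centered at the true score, it also accounts for the bias. Replacing an inaccurate estimate by the true score in a comparison chain is an idea of Lee et al. (2022).

**The forward process and its posteriors.** Let $X_t$ be the OU process in $\mathbb R^d$ with $X_0\sim p_*$. For $0\le u<t$ and $h=t-u$,
$$X_t=e^{-h}X_u+\sqrt{1-e^{-2h}}\,Z,$$
where $Z\sim\mathcal N(0,I)$ is independent of $X_u$. Write $p_t$ for the density of $X_t$ and $s_t=\nabla\ln p_t$ for its score. By Bayes' formula, the density of $X_u$ given $X_t=y$ is
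$$q_{u|t}(x|y)\propto p_u(x)\exp\left(-\frac{\|x-e^hy\|^2}{2(e^{2h}-1)}\right).\tag{1}$$
We abbreviate $q_t=q_{0|t}$ and write $\operatorname{Var}(q)=\mathbb E_q\|x-\mathbb E_qx\|^2$. A density $q$ satisfies the log-Sobolev inequality (LSI) with constant $\mu>0$ if
$$\mathbb E_q[g^2\ln g^2]-\mathbb E_q[g^2]\ln\mathbb E_q[g^2]\le\frac2\mu\,\mathbb E_q\|\nabla g\|^2$$
for all smooth $g\in L^2(q)$.

## 3 The Reverse Kernel Approach

This section recalls the algorithm and presents the computation behind the proof.

### 3.1 The score is a posterior mean in two ways

**Lemma 1.** *Let $0\le u<t$ and $h=t-u$, and suppose that $s_u$ is Lipschitz. Then*
$$s_t(y)=\frac{\mathbb E[X_u\mid X_t=y]-e^hy}{2\sinh h}=e^h\,\mathbb E[s_u(X_u)\mid X_t=y].\tag{2}$$

The first identity is Tweedie's formula (Robbins, 1956), on which rdMC is based. The second is the projection identity of Stam (1959) and Blachman (1965). Both are proved in Appendix C.1.

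### 3.2 The algorithm

Fix a horizon $T>0$ and a step size $\eta>0$. Put $N=\lfloor T/\eta\rfloor$ and $t_k=T-k\eta$.

> **Algorithm 1** (rdMC; Huang et al., 2024). Draw $x_0\sim\tilde p_0$. For $k=0,\dots,N-1$:
>
> 1. At $y=x_k$, draw approximate samples $U_{k,1}(y),\dots,U_{k,n_k}(y)$ from $q_{t_k}(\cdot|y)$ and set
> $$\hat s_k(y)=\frac{1}{2\sinh t_k}\left(\frac1{n_k}\sum_{i=1}^{n_k}U_{k,i}(y)-e^{t_k}y\right).\tag{3}$$
> 2. Draw $\xi_k\sim\mathcal N(0,I)$ and set
> $$x_{k+1}=e^\eta x_k+2(e^\eta-1)\,\hat s_k(x_k)+\sqrt{e^{2\eta}-1}\;\xi_k.\tag{4}$$
>
> Return $x_N$.

The vector $v_k$ of Huang et al. is $2\hat s_k$. The factor $2$ is missing from their pseudocode, but is present in their definition of $v_k$ and in their proofs.

Let $\omega_k$ be the random seed of the $k$-th inner loop, so that each $U_{k,i}(y)$ is a measurable function of $(y,\omega_k)$. Write $\omega=(\omega_0,\dots,\omega_{N-1})$. The seeds, the noises $\xi_k$ and $x_0$ are mutually independent.

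The $k$-th inner loop has *tolerance* $\mathcal E_k$ if, for each fixed $y$, its samples are independent and each has a law $q'$ with $D_{\rm KL}(q'\,\|\,q_{t_k}(\cdot|y))\le\mathcal E_k$. Huang et al. use independent Langevin chains for this purpose. The choice of sampler plays no role below.

### 3.3 Reverse kernel vs Gaussian step: Intuition

Let $\sigma^2=e^{2\eta}-1$. The exact reverse kernel, and the kernel of (4) with a score estimate $g$, are
$$R(x|y)\propto p_{t_{k+1}}(x)\,e^{-\|x-e^\eta y\|^2/(2\sigma^2)},\qquad G(x|y)\propto e^{-\|x-e^\eta y-2(e^\eta-1)g(y)\|^2/(2\sigma^2)}.$$
The terms quadratic in $x$ are the same, so
$$\nabla_x\ln\frac{R(x|y)}{G(x|y)}=s_{t_{k+1}}(x)-c\,g(y),\qquad c=\frac{2}{e^\eta+1}\in[e^{-\eta},1].\tag{5}$$

Because $G(\cdot|y)$ is Gaussian, the mean square of (5) controls $D_{\rm KL}(R\|G)$, whatever the isoperimetry of $p_*$. Suppose that $g=s_{t_k}$. By Lemma 1, the second term in (5) is then almost the conditional expectation of the first. The mean square is therefore almost a difference of consecutive Fisher informations, and these differences telescope.

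## 4 Analysis of rdMC and an Example

We use the assumptions of Huang et al. and, as they do, take $L\ge1$.

- **[A1]** Every $s_t$, $t\ge0$, is $L$-Lipschitz.
- **[A2]** $m_2^2=\mathbb E_{p_*}\|x\|^2$ is finite.

### 4.1 Convergence in total variation

**Theorem 1.** *Assume [A1] and [A2]. Let $T>0$, $\epsilon,\delta\in(0,1)$ and*
$$0<\eta\le\frac{\epsilon^2}{4L(d+m_2^2)}.$$
*Suppose that for all $0\le k<N$ and all $y$, the posterior $q_{t_k}(\cdot|y)$ satisfies the LSI with constant $\mu_k$, or merely that $\operatorname{Var}(q_{t_k}(\cdot|y))\le d/\mu_k$. Run Algorithm 1 with*
$$n_k=\left\lceil64\,Td\,\mu_k^{-1}\eta^{-3}\epsilon^{-2}\delta^{-1}\right\rceil,\qquad\mathcal E_k=2^{-13}\,T^{-4}d^{-2}\mu_k^2\,\eta^8\epsilon^4\delta^4.\tag{6}$$
*Then, with probability at least $1-\delta$ over $\omega$,*
$$D_{\rm TV}\big(\operatorname{Law}(x_N\mid\omega),\,p_*\big)\le D_{\rm TV}(\tilde p_0,p_T)+3\epsilon\sqrt{1+T}.\tag{7}$$
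*The unconditional law of $x_N$ obeys the same bound. In particular, if $D_{\rm KL}(p_T\|\tilde p_0)\le\epsilon^2$, both errors are at most $4\epsilon\sqrt{1+T}$.*

This compares with the original statement as follows.

- The parameters (6) are the original ones, with $n_k$ rounded up to an integer. The original step size $2^{-16}L^{-2}(d+m_2^2)^{-1}\epsilon^2$ lies in the permitted range.
- The original proof also has a factor $\sqrt T$. It is absorbed into $\tilde O(\epsilon)$ there, because $T$ is taken at most logarithmic in $1/\epsilon$.
- The original probability $1-\delta$ refers to the inner samples. Conditioning on $\omega$ makes this precise, and the unconditional bound holds with no exceptional event.
- The original hypothesis is printed as $D_{\rm KL}(p_T\|\tilde p_0)<\epsilon$, but its proof needs a divergence of order $\epsilon^2$. Under the printed hypothesis, the first term of (7) is at most $\sqrt{\epsilon/2}$. The following example shows that this order cannot be improved.

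### 4.2 The dependence on the initialization

*Example: Shifted Gaussian initialization.* Let $p_*=\mathcal N(0,1)$, $T=1$ and $\tilde p_0=\mathcal N(\sqrt\epsilon,1)$. Then $D_{\rm KL}(p_T\|\tilde p_0)=\epsilon/2$. Even with exact posterior samples, the TV error of rdMC is of order $\sqrt\epsilon$ (Appendix B.1).

**Conclusion.** The convergence of rdMC follows from the cancellation (5), the Gaussian LSI and a second-moment bound for sample means. The LSI for the posteriors enters only through their variance. Its main role is in the cost of reaching the tolerances $\mathcal E_k$, a separate question that we do not revisit.

## A Proof Sketch

Lemma 3 shows that, outside an event of probability at most $\epsilon\delta$, every score estimate made during the run has error at most $\epsilon/\sqrt T$. Outside that event, rdMC coincides with a chain whose estimates have this accuracy everywhere. Lemma 2 uses (5) to show that such a chain ends close to $p_{t_N}$. If $\eta$ divides $T$, then $p_{t_N}=p_*$ and we are done. Otherwise Lemma 4 covers the remaining time.

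## B Example and Discussion

### B.1 The shifted Gaussian

Here $p_t=p_*$, $L=m_2=1$ and $q_t(\cdot|y)=\mathcal N(e^{-t}y,1-e^{-2t})$, so we may take $\mu_k=1$. With exact samples, $\hat s_k(y)$ is $-y$ plus a Gaussian noise that does not depend on $y$. The update becomes $x_{k+1}=(2-e^\eta)x_k+\zeta_k$, with independent noises $\zeta_k$.

The output law from $\tilde p_0$ is therefore the output law from $p_T$ translated by $b=(2-e^\eta)^N\sqrt\epsilon$. By Theorem 1, the output law from $p_T$ is within $3\sqrt2\,\epsilon$ of $p_*$. Hence the error from $\tilde p_0$ is
$$D_{\rm TV}\big(\mathcal N(b,1),\mathcal N(0,1)\big)+O(\epsilon).$$
As $\epsilon\to0$ we have $b\sim e^{-1}\sqrt\epsilon$, so the error is $\Theta(\sqrt\epsilon)$.

### B.2 Further comparison with earlier proofs

| Task | Huang et al. | Shortest later arguments (Section 2) | This paper |
|---|---|---|---|
| Comparing the two processes | Time reversal, Girsanov | KL chain rule | KL chain rule |
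| Discretization error | Score perturbation, moment and increment bounds | Entropy formula, de Bruijn or I-MMSE identity, monotonicity, a limit argument or early stopping at $t=0$ | Identity (5), Gaussian LSI, Lemma 1 |
| Inner loop with a KL tolerance | LSI concentration, optimal couplings, Talagrand | Wasserstein bias–variance bound, Otto–Villani | Chebyshev, Pinsker |

The last two treatments of discretization are related, since de Bruijn's identity gives one of the classical proofs of the Gaussian LSI. Using the inequality directly removes the need to compute, differentiate or take limits of the entropy of $p_t$. It also handles the coefficients of (4) and the score error in the same line.

## C Main Proofs

### C.1 Proof of Lemma 1

Up to a constant factor, $p_t(y)$ is the integral over $x$ of the right side of (1). The Gaussian factor has bounded gradient in $y$, so we may differentiate under the integral. The $y$-gradient of the exponent is $(x-e^hy)/(2\sinh h)$, which gives the first identity.

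The density $q_{u|t}(\cdot|y)$ has a finite second moment and the Lipschitz score
$$s_u(x)-e^{-h}\,\frac{x-e^hy}{2\sinh h}.$$
By Lemma 5 this score has mean zero, which gives the second identity. ∎

### C.2 Proof of the main theorem

Put $\theta=\epsilon/\sqrt T$. The choice of step size gives $\eta\le\eta Ld\le\epsilon^2/4$. By Lemma 6(d), it suffices to work under the variance hypothesis.

**Errors from the inner loop.** Let $0\le k<N$. Then $T\ge t_k\ge(N-k)\eta\ge\eta$. By (1), the score of $q_{t_k}(\cdot|y)$ is Lipschitz with constant $L+1/(2\eta)\le1/\eta$. Lemma 5 gives $d\eta\le\operatorname{Var}(q_{t_k}(\cdot|y))\le d/\mu_k$, so $\mu_k\eta\le1$.

In particular, the number rounded up in (6) is at least $1$, and rounding at most doubles it. Substituting (6), we obtain
$$\frac{d}{4t_k^2\mu_kn_k\theta^2}\le\frac{\eta\delta}{256(N-k)^2},\qquad
\frac{n_k\mathcal E_k}{2}\le\left(\frac{\epsilon\delta\eta}{8T}\right)^2\cdot\frac\eta T\cdot\mu_k\eta\cdot\frac{\eta\delta}{2d}\le\left(\frac{\epsilon\delta\eta}{8T}\right)^2.$$

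Let $B$ be the event that $\|\hat s_k(x_k)-s_{t_k}(x_k)\|>\theta$ for some $k<N$. Since $x_k$ is independent of $\omega_k$, Lemma 3 applies conditionally on $x_k$. A union bound, with $\sum_{j\ge1}j^{-2}\le2$ and $N\eta\le T$, gives
$$\mathbb P(B)\le\frac{\eta\delta}{128}+\frac{\epsilon\delta}{8}\le\epsilon\delta.\tag{8}$$

**Errors from the outer loop.** Fix $\omega$, so that each $\hat s_k$ is a deterministic function. Define
$$g_k(y)=\begin{cases}\hat s_k(y)&\text{if }\|\hat s_k(y)-s_{t_k}(y)\|\le\theta,\\ s_{t_k}(y)&\text{otherwise.}\end{cases}$$
Run (4) with $g_k$ in place of $\hat s_k$, using the same $x_0$ and the same noises $\xi_k$. By induction on $k$, this chain equals $(x_k)$ outside $B$.

Let $\pi_N$ be the final law of the modified chain when it is started from $p_T$ instead of $\tilde p_0$. By Lemma 6(b), this change of initial law costs at most $D_{\rm TV}(\tilde p_0,p_T)$. Since $0\le t_N<\eta$, Lemmas 2 and 4 give
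$$D_{\rm KL}(p_{t_N}\|\pi_N)\le\tfrac34(1+2T)\epsilon^2+3\epsilon^2\le4(1+T)\epsilon^2,\qquad D_{\rm KL}(p_*\|p_{t_N})\le\frac{\epsilon^2}8.$$
The triangle inequality and Pinsker's inequality now yield
$$D_{\rm TV}\big(\operatorname{Law}(x_N\mid\omega),p_*\big)\le\mathbb P(B\mid\omega)+D_{\rm TV}(\tilde p_0,p_T)+\epsilon\sqrt{2(1+T)}+\frac\epsilon4.\tag{9}$$

By (8) and Markov's inequality, $\mathbb P(B\mid\omega)\le\epsilon$ with probability at least $1-\delta$. Since $1+\sqrt2+\frac14<3$, this proves (7). Averaging (9) over $\omega$ and using (8) proves the unconditional bound. The last assertion of the theorem follows from Pinsker's inequality. ∎

## D Important Lemmas

**Lemma 2** (Outer loop). *Assume [A1], [A2] and $\eta\le1/4$. Let $g_0,\dots,g_{N-1}$ be measurable functions with $\|g_k-s_{t_k}\|\le\theta$ everywhere. Let $\pi_k$ be the law of the $k$-th iterate of (4), with $g_k$ in place of $\hat s_k$ and $\pi_0=p_T$. Then*
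$$D_{\rm KL}(p_{t_N}\|\pi_N)\le3\eta Ld(1+2T)+3T\theta^2.$$

*Proof.* Put $S_k=s_{t_k}(X_{t_k})$ and $J_k=\mathbb E\|S_k\|^2$. Lemma 5 gives $J_k\le Ld$, and Lemma 1 gives $\mathbb E\langle S_{k+1},S_k\rangle=e^{-\eta}J_k$.

Take $R$ and $G$ as in Section 3.3, with $g=g_k$. The kernel $R$ maps $p_{t_k}$ to $p_{t_{k+1}}$, and $G$ maps $\pi_k$ to $\pi_{k+1}$. The chain rule, the Gaussian LSI (Lemma 6(b), (c)) and (5) give
$$\begin{aligned}D_{\rm KL}(p_{t_{k+1}}\|\pi_{k+1})&\le D_{\rm KL}(p_{t_k}\|\pi_k)+\frac{\sigma^2}2\,\mathbb E\|S_{k+1}-c\,g_k(X_{t_k})\|^2\\&\le D_{\rm KL}(p_{t_k}\|\pi_k)+\sigma^2\left(\mathbb E\|S_{k+1}-cS_k\|^2+\theta^2\right).\end{aligned}$$
The function $c\mapsto c^2-2ce^{-\eta}$ increases on $[e^{-\eta},1]$, so its value is at most $1-2e^{-\eta}\le2\eta-1$. Hence
$$\mathbb E\|S_{k+1}-cS_k\|^2=J_{k+1}+(c^2-2ce^{-\eta})J_k\le J_{k+1}-J_k+2\eta Ld.$$
Summing over $k<N$ gives
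$$D_{\rm KL}(p_{t_N}\|\pi_N)\le\sigma^2\left(J_N+2N\eta Ld+N\theta^2\right).$$
The claim follows from $J_N\le Ld$, $N\eta\le T$ and $\sigma^2=e^{2\eta}-1\le3\eta$. ∎

**Lemma 3** (Inner loop). *Suppose that $\operatorname{Var}(q_{t_k}(\cdot|y))\le d/\mu_k$ and that the $k$-th inner loop has tolerance $\mathcal E_k$. Then, for $\theta>0$,*
$$\mathbb P\big(\|\hat s_k(y)-s_{t_k}(y)\|>\theta\big)\le\frac{d}{4t_k^2\mu_kn_k\theta^2}+\sqrt{\frac{n_k\mathcal E_k}{2}}.$$

*Proof.* First let the $n_k$ samples be exact. The estimate (3) then has mean $s_{t_k}(y)$ by Lemma 1. Its variance is at most $d/(4t_k^2\mu_kn_k)$, because $\sinh t_k\ge t_k$. Chebyshev's inequality gives the first term.

By independence, the joint law of the actual samples has KL divergence at most $n_k\mathcal E_k$ from that of the exact samples. By Pinsker's inequality, the probability of any event changes by at most the second term. ∎

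**Lemma 4** (Remaining time). *Under [A1] and [A2], every $r\ge0$ satisfies*
$$D_{\rm KL}(p_*\|p_r)\le\frac r2\,(Ld+m_2^2).$$

*Proof.* Let $r>0$ and $h=r/2$. The posterior $q_h$ maps $p_h$ to $p_*$. The forward kernel $K(\cdot|y)=\mathcal N(e^{-h}y,(1-e^{-2h})I)$ maps $p_h$ to $p_r$. By (1),
$$\nabla_x\ln\frac{q_h(x|y)}{K(x|y)}=s_0(x)-\frac{x-e^hy}{e^{2h}-1}+\frac{x-e^{-h}y}{1-e^{-2h}}=s_0(x)+x.$$
Lemma 6(b), (c) and Lemma 5 therefore give
$$D_{\rm KL}(p_*\|p_r)\le\frac{1-e^{-r}}2\,\mathbb E\|s_0(X_0)+X_0\|^2\le\frac r2\,(Ld-2d+m_2^2).\qquad∎$$

## E Auxiliary Lemmas

The next lemma is standard. Its third assertion appears in Vempala & Wibisono (2019), and its fourth is a form of the Cramér–Rao bound.

**Lemma 5** (Integration by parts). *Let $p$ be a positive $C^1$ density on $\mathbb R^d$ with finite second moment, and let $s=\nabla\ln p$ be $\Lambda$-Lipschitz. Then*
$$\mathbb E_ps=0,\qquad\mathbb E_p\langle x,s\rangle=-d,\qquad\mathbb E_p\|s\|^2\le\Lambda d,\qquad\operatorname{Var}(p)\ge d/\Lambda.$$

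*Proof.* Let $F$ be a Lipschitz vector field. Both $F$ and $s$ grow at most linearly, so $pF$ and $\operatorname{div}(pF)=p\,(\operatorname{div}F+\langle F,s\rangle)$ are integrable. Testing against smooth cutoffs that tend to $1$ shows that $\int\operatorname{div}(pF)=0$. Thus $\mathbb E_p\langle F,s\rangle=-\mathbb E_p\operatorname{div}F$.

Taking $F$ constant, $F=x$ and $F=s$ gives the first three assertions. The fourth follows from the Cauchy–Schwarz inequality:
$$d^2=\big(\mathbb E_p\langle x-\mathbb E_px,s\rangle\big)^2\le\operatorname{Var}(p)\,\Lambda d.\qquad∎$$

The following textbook facts are the only results we cite.

**Lemma 6.** *Let $\alpha,\beta$ be probability measures and let $R,G$ be Markov kernels.*

*(a) (Pinsker's inequality.)* $D_{\rm TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|\le\sqrt{D_{\rm KL}(\alpha\|\beta)/2}$.

*(b) (Data processing and the chain rule.) KL divergence is additive over product measures, $D_{\rm TV}(\alpha G,\beta G)\le D_{\rm TV}(\alpha,\beta)$, and*
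$$D_{\rm KL}(\alpha R\|\beta G)\le D_{\rm KL}(\alpha\|\beta)+\int D_{\rm KL}\big(R(\cdot|y)\,\|\,G(\cdot|y)\big)\,\alpha(\mathrm dy).$$

*(c) (Gaussian LSI; Gross, 1975; Bakry et al., 2014, Proposition 5.5.1.) If $\gamma$ is the density of $\mathcal N(m,\tau I)$ and $\rho$ is a positive $C^1$ density, then*
$$D_{\rm KL}(\rho\|\gamma)\le\frac\tau2\,\mathbb E_\rho\left\|\nabla\ln\frac\rho\gamma\right\|^2.$$

*(d) (LSI implies Poincaré; Bakry et al., 2014, Proposition 5.1.3.) If $q$ satisfies the LSI with constant $\mu$, then $\mathbb E_q(f-\mathbb E_qf)^2\le\mu^{-1}\mathbb E_q\|\nabla f\|^2$ for every Lipschitz function $f$. Summing over the coordinate functions gives $\operatorname{Var}(q)\le d/\mu$.*
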